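# One Maxim for All Games: Universal Kantian Programs and the Precision They Require

Claude

*Autonomous unpublished manuscript*

## Abstract

A Kantian agent runs the program that would be best if everybody ran it. We ask whether one program can play this role in all finite normal form games, when each agent has its own names for players and actions and perceives every payoff with error at most $\varepsilon$. Agents share a random seed but do not communicate. Payoffs lie in $[0,1]$ and are aggregated by a concave, symmetric, Lipschitz welfare criterion.

For a fixed number of players with at most $m$ actions each, we construct a program that, in every game, comes within any fixed $\eta$ of the best program designed for that game and for error $\delta$. It needs $\varepsilon\le\delta/(\sqrt m\,\mathrm{polylog}(m/\delta))$. Already for two players this rate is optimal up to the logarithmic factor. For small $\delta$ and $\varepsilon$ a large multiple of $\delta/\sqrt m$, every program earns almost nothing in some symmetric game where a tailor-made program earns the maximum. These are existence results, and our program is not computationally efficient.

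## 1 Introduction

A Kantian agent asks what it would like everybody to do, and does that [11, 21]. The idea suits artificial agents, since copies of one piece of software really do follow the same rule. In a symmetric game, "the same rule" can mean the same action. In other games it is far from clear what it should mean.

Istrate [14] posed the problem of extending Kantian equilibria to general normal form games. Borrowing from program equilibria [22], he replaced the common action by a common program. This gave a solution for games whose Pareto optimal profiles are symmetric. He left the general case open, and suspected that no general notion would be of practical use.

We take the common program literally. A rule that agents carry with them must be written before the game is known, and it can use only what each agent sees. Agents may have different names for the actions, may disagree on who is player 1, and will have slightly different estimates of the payoffs. These difficulties reinforce each other. Without common names, an action can be recognized only by its place in the payoff table, and the agents disagree about that table. Exact symmetry, on which the usual definitions rest, cannot even be observed.

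We address four questions.

1. *What does "best if everybody runs it" mean in a game that is asymmetric, or only nearly symmetric?* We define the Kantian value $K_\delta(G)$ as the welfare that a common program, written specially for $G$, can guarantee under errors of size $\delta$. In symmetric games it recovers the payoffs of mixed Kantian equilibria and of Kantian program equilibria (Theorem 1).

2. *Can a single program attain this value in every game?* Yes, up to an arbitrarily small loss, if its own errors are smaller than $\delta$ by a factor of about $\sqrt m$ (Theorem 4). The exponent is the same for every fixed number $n$ of players. By comparison, the standard way of agreeing on a rounded copy of the whole table [15, 20] would cost a factor of about $m^{n/2}$.

3. *Is such precision necessary?* Yes, when action names are private, even in symmetric two-player games. Allowing $b$ bits of communication cannot raise the tolerance beyond order $\delta\sqrt{(b+1)/m}$ (Theorem 2).

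4. *Is shared randomness necessary?* Yes, when action names are private, however small the positive error. For two players and fixed small $\delta$ and $\eta$, $\Theta(\log m)$ shared bits are necessary and sufficient (Theorem 3 and Corollary 1).

**Our main conclusion is that a general Kantian rule exists, and that generality costs a factor of $\sqrt m$ in precision, up to logarithms.** We do not obtain the computational tractability that [14] also asks for.

Section 2 sets up the model and Section 3 defines the Kantian value. Section 4 gives the negative results and Section 5 the construction. Related work and all proofs are in the Appendix.

## 2 Preliminaries

There are $n\ge2$ players with disjoint action sets $A_1,\dots,A_n$, each of size at most $m$, where $m\ge2$. Let $E$ be the set of pairs (player, pure profile), and put $d=|E|\le nm^n$. A *game* is a table $G\in[0,1]^E$. Throughout, $\|\cdot\|$ is the maximum norm.

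A *renaming* is a permutation $g$ of $A_1\cup\dots\cup A_n$ that maps each $A_i$ onto some $A_{g(i)}$. It acts on profiles and on $E$, and it acts on games by $(gG)_{ge}=G_e$. When the $A_i$ are copies of one set, a game is *symmetric* if it is invariant under the renamings that merely permute the players.

We fix a group $\Gamma$ of renamings, which describes how the agents' vocabularies may differ. There are three main cases.

- If $\Gamma$ is trivial, agents have IDs and common action names.
- If $\Gamma$ consists of the player permutations, they have common action names but no IDs.
- If $\Gamma$ contains all renamings, they have neither.

**Definition 1.** An *$\varepsilon$-view* of $G$ is a pair $(g,H)$ with $g\in\Gamma$, $H\in[0,1]^E$ and $\|H-gG\|\le\varepsilon$. A *program* is a Borel map that takes a table, a role $j$, a shared seed and private coins, and returns an action in $A_j$.

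Agent $i$ with view $(g_i,H_i)$ runs the program on $(H_i,g_i(i))$, without being told $g_i$. If the output is $a$, the action really played is $g_i^{-1}a$. Views are fixed before the seed and the coins are drawn.

In an asymmetric game, agents need a standard for comparing their gains.

**Definition 2.** A *welfare criterion* is a concave, symmetric function $W$ on $[0,1]^n$ that is 1-Lipschitz for $\|\cdot\|$ and satisfies $W(t,\dots,t)=t$.

The mean and the minimum are examples. They correspond to the Bentham–Harsányi and Rawlsian criteria of [14]. Every welfare criterion lies between $0$ and the mean. We fix one from now on.

We write $\mathrm{Ent}$, $\mathrm{KL}$ and $\mathrm{TV}$ for entropy, relative entropy and total variation distance, with natural logarithms. We use Pinsker's inequality, $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$. We also use *correlated sampling* [12, 16]: a shared seed can produce a sample from every distribution on a given finite set, in such a way that the samples from $p$ and $p'$ differ with probability at most $2\,\mathrm{TV}(p,p')$.

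## 3 The Kantian Value of a General Game

**Definition 3.** Let $\mathrm{val}_\varepsilon(P,G)$ be the infimum, over all assignments of $\varepsilon$-views to the agents, of $W$ applied to the vector of expected payoffs in $G$ when everybody runs $P$. The *Kantian value of $G$ at resolution $\delta$* is
$$K_\delta(G)=\sup_P\ \mathrm{val}_\delta(P,G).$$

The program in this supremum may be tailor-made for $G$. As usual in Kantian optimization, unilateral deviations play no part.

**Example 1** (after [23]). Two agents without common names choose among three actions. Coordinating on them pays $1$, $0.99$ and $0.8$ respectively, and failing to coordinate pays $0$. For $\delta<0.005$ the Kantian value is $1$. For $0.01\le\delta\le0.09$ the first two actions cannot be told apart. The best common rule then selects the third, and the value is $0.8$.

**Theorem 1.** *Let $\delta\ge0$.*

*(a) If $G$ is symmetric and $\Gamma$ consists of the player permutations, then $K_\delta(G)$ is the payoff of a mixed Kantian equilibrium, that is, the largest payoff obtained when all agents independently play one mixed action.*

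*(b) If $G$ is symmetric and $\Gamma$ is trivial, then $K_\delta(G)$ is the largest mean payoff of a pure profile. This is the payoff of a Kantian program equilibrium in [14].*

*(c) If every $g\in\Gamma$ satisfies either $gG=G$ or $\|gG-G\|>2\delta$, then $K_\delta(G)=K_0(G)$.*

We want to reverse the order of the quantifiers, and choose the program before the game.

**Definition 4.** A program $P$ is an *$(\varepsilon,\delta,\eta)$-universal Kantian program* if
$$\mathrm{val}_\varepsilon(P,G)\ge K_\delta(G)-\eta\qquad\text{for every }G\in[0,1]^E.$$

Such a program may depend on the action sets, on $\Gamma$ and $W$, and on the three parameters. It learns the payoffs only from its view.

## 4 Limitations of Universal Programs

In this section there are two players with $m$ actions each. We assume that $\Gamma$ contains every renaming that fixes the players and permutes their actions in the same way.

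### 4.1 The Need for Precision

**Theorem 2.** *For every $\eta\in(0,1/2]$ there is a constant $C_\eta$ with the following property. Suppose that $0<\delta\le\eta^2/200$, $b\ge0$ and*
$$C_\eta\,\delta\sqrt{\frac{b+1}{m}}\ \le\ \varepsilon\ \le\ \delta .$$
*Then for every program $P$, even one whose copies may exchange $b$ bits, there is a symmetric game $G$ with $K_\delta(G)=1$ and $\mathrm{val}_\varepsilon(P,G)\le\eta$.*

In these games the good actions can be told apart only through a long chain of comparisons with worthless actions. A program that knows the game follows the chain without difficulty. A universal program has to make a borderline decision at every link, and the resulting disagreements accumulate.

### 4.2 The Need for Shared Randomness

In [14], correlated randomness is motivated by the multiplicity of equilibria. For universal programs it is unavoidable.

**Theorem 3.** *Let $m\ge4$, $0<\delta\le1/100$ and $\varepsilon>0$. If the seed of $P$ takes at most $m-3$ values, then some symmetric game $G$ has $K_\delta(G)=1$ and $\mathrm{val}_\varepsilon(P,G)\le\frac12+9\delta$.*

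## 5 A Universal Kantian Program

We return to arbitrary $n$, action sets, $\Gamma$ and $W$. The following is our main result.

**Theorem 4.** *There is an absolute constant $c>0$ such that, for all $\delta,\eta\in(0,1/2]$, an $(\varepsilon,\delta,\eta)$-universal Kantian program exists with*
$$\varepsilon=\frac{c\,\eta^4}{n^7\ln^5\!\big(m/(\delta\eta)\big)}\cdot\frac{\delta}{\sqrt{1+\ln|\Gamma|}} .$$

We always have $\ln|\Gamma|\le nm\ln(nm)$. For fixed $n$ and $\eta$, the tolerance is therefore at least $\delta/(\sqrt m\,\mathrm{polylog}(m/\delta))$, which matches Theorem 2. With common action names it improves to $\delta/\mathrm{polylog}(m/\delta)$.

The program has two ingredients. The first lets agents build a common vocabulary without talking.

**Theorem 5.** *Let a finite group $\Gamma$ act on a set $E$ of size $d$, and let $\delta,\gamma\in(0,1/2]$. Put $B=1+\ln|\Gamma|$ and $\Lambda=\ln(dB/(\delta\gamma))$. There are a finite set $Y$ on which $\Gamma$ acts, distributions $Q_U$ on $Y$, and tables $R(y,U)$, defined for $U\in[0,1]^E$ and $y\in Y$, such that:*

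*(a) $Q_{gU}=gQ_U$ and $R(y,gU)=R(y,U)$ for all $g\in\Gamma$;*

*(b) $\mathrm{TV}(Q_U,Q_{U'})\le C\sqrt B\,\Lambda^5\,\|U-U'\|/\delta$, where $C$ is an absolute constant;*

*(c) if $y\sim Q_U$, then $\|R(y,U)-U\|\le\delta/4$ with probability at least $1-\gamma$.*

We call $y$ a *sketch*. By (a) and (c), a sketch restores the names to somebody who knows the table only up to renaming. It does so with a small error in every single entry. By (b), its distribution hardly changes when all entries are perturbed at once.

A sketch will be a set of clues of the form "entry $e$ is about $v$". The difficulty is that an adequate set of clues may stop being adequate after a very small change in the table. We therefore select clues from coarse scales to fine ones. Ignoring logarithms, we show that a change of size $\tau$ can be repaired with $t\approx B\tau^2/\delta^2$ further clues. We also show that $t$ clues can be selected with slack $\tau$ at a Lipschitz cost of $\sqrt t/\tau$. Every scale then costs the same amount, $\sqrt B/\delta$.

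The second ingredient tells the agents what to do once they have names. Put $k=\lceil n^2/\gamma\rceil$. A *plan* is a list $t=(a^1,\dots,a^k)$ of pure profiles. An agent in role $i$ *follows $t$ through* $h\in\Gamma$ by privately choosing a uniform index $l$ and playing $h^{-1}(a^l_{h(i)})$.

Let $p$ be a distribution on plans and let $\mathbf h\in\Gamma^n$. We write $u(p,\mathbf h;G)$ for the expected payoff vector in $G$ when one plan is drawn from $p$ and each agent $i$ follows it through $h_i$.

**Lemma 1.** *Let $\delta,\gamma\in(0,1/2]$. There are distributions $p_G$ on plans, with $p_{gG}=gp_G$ for all $g\in\Gamma$, such that:*

*(a) if $\|h_iG-G\|\le\delta/2$ for all $i$, then $W(u(p_G,\mathbf h;G))\ge K_\delta(G)-2\gamma$;*

*(b) if $\|G-G'\|\le\delta\gamma^4/(10n^3\ln m)$, then $\mathrm{TV}(p_G,p_{G'})\le\gamma$.*

> **Algorithm 1: Universal-Kantian(table $H$, role $j$)**
>
> 1. Using correlated sampling, draw a sketch and a plan $(y,t)$ from
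> $$M_H=\frac1{|\Gamma|}\sum_{\pi\in\Gamma}Q_{\pi H}\otimes p_{\pi H}.$$
> 2. Privately draw $\pi\in\Gamma$ with probability proportional to $Q_{\pi H}(y)$.
> 3. In role $j$, follow $t$ through $\pi$.

A short seed is enough.

**Corollary 1.** *Suppose an $(\varepsilon,\delta,\eta)$-universal program exists, with $0<\varepsilon\le\eta/4$. Then there is an $(\varepsilon/2,\delta,2\eta)$-universal program whose seed takes $O\big(n\eta^{-2}(\ln|\Gamma|+d\ln(3/\varepsilon))\big)$ values. In particular, for fixed $n,\delta,\eta$, Theorem 4 holds with $O(\log m)$ shared bits.*

## 6 Conclusions

Once a welfare criterion is chosen, Kantian optimization needs neither exact symmetry nor advance knowledge of the game. One program does nearly as well as every tailor-made convention, provided it perceives payoffs about $\sqrt m$ times more accurately. Without common action names, this extra accuracy cannot be avoided.

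Several problems remain. Our program solves convex programs of exponential size. For which classes of games can it be made efficient? Is the dependence on $b$ in Theorem 2 attainable? What is the true logarithmic factor in Theorem 4?

# Appendix

## A Related Work

Kantian equilibria are developed in [21], and their program version in [14]. The absence of a common language was modeled by symmetry constraints in [4], and rules for coordinating in all win-lose games are studied in [9].

The closest result is that of Treutlein et al. [24], who build on other-play [13]. They give an optimal common algorithm for fully cooperative problems that are privately relabeled but perceived exactly. Anwar et al. [1] add noisy perception. They assume a known prior and noise model, reduce the problem to the noiseless one, and evaluate training methods. Emmons et al. [6] study how locally optimal symmetric profiles withstand payoff perturbations. Tewolde et al. [23] determine the complexity of exact symmetries and leave approximate symmetries for future work. We know of no earlier bound comparing one program with all tailor-made programs under private names and payoff errors.

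Several tools are borrowed.

- Rounding by smoothing and correlated sampling comes from [15, 20].
- The proof of Theorem 2 uses the discrepancy method of communication complexity. Its games recall the parity gadgets of [2] and the repeated odd cycle games of [8].
- Topological obstructions like that in Theorem 3 are known for canonicalization [5] and for replicable learning [3].
- Stable choice by entropy regularization underlies the exponential mechanism [7, 17].
- Correcting a hypothesis by a few revealed entries appears in [10], and reconstruction by majority vote in [18].
- Corollary 1 is Newman's argument [19].

## B Proof of Theorem 1

(a) A program can ignore its input and play a mixed Kantian action. Conversely, give each agent $i$ a view $(g_i,G)$ with $g_i(i)=1$. Given the seed, all agents then play the same mixed action independently. Their payoffs are equal, and at most the mixed Kantian payoff.

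(b) The upper bound holds because $W$ is at most the mean. To attain it, use the seed to apply a uniform player permutation to a profile with the largest mean payoff.

(c) Given the table $H$ of a $\delta$-view $(g,H)$, find $\pi\in\Gamma$ with $\|H-\pi G\|\le\delta$. Then $\|\pi G-gG\|\le2\delta$, so $\pi G=gG$. Hence any program for exact views can be simulated. The inequality $K_\delta\le K_0$ is immediate. ∎

## C Proof of Theorem 2

Put $q=\lceil3/\eta\rceil\le4/\eta$, $\omega=2q\delta$ and $C_\eta^2=48q^3\ln(3/\eta)$. Then $7\omega\le\eta/3$, and the hypotheses give $m\ge C_\eta^2\ge6q$. Let $k$ be the largest even integer with $q(k+1)\le m$, so that $k\ge m/(2q)$.

**The games.** The actions are the pairs $(i,a)$ with $0\le i\le k$ and $a\in\mathbb Z_q$, padded with dummy actions. For $\theta\in(\mathbb R/2\pi\mathbb Z)^k$, define a symmetric game $G_\theta$ by its matrix $M[\text{own action},\text{other's action}]$. For $1\le i\le k$ and $\phi=\theta_i+2\pi(a'-a)/q$, set
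$$M[(i-1,a),(i,a')]=\omega(5+\cos\phi),\qquad M[(i,a'),(i-1,a)]=\omega(2+\sin\phi).$$
Set also $M[(0,0),(0,0)]=7\omega$ and $M[(k,a),(k,a)]=1$ for all $a$. All other entries are $0$.

**The Kantian value is 1.** In a $\delta$-view, the cell paying $7\omega$ identifies the agent's own action $(0,0)$.

Suppose action $(i-1,0)$ of one player has been identified. Its cell with the other player's action $(i,0)$ has the payoff pair $\omega(5+\cos\theta_i,\,2+\sin\theta_i)$. The pairs for the actions $(i,a')$ with $a'\ne0$ are at Euclidean distance at least $2\omega\sin(\pi/q)\ge8\delta$ from it. In every remaining cell of that action, the first coordinate differs from it by at least $\omega$. So a program that knows $\theta$ identifies the other player's action $(i,0)$.

Since $k$ is even, each agent ends at its own action $(k,0)$. Both play it and earn $1$.

**Every program fails.** For $s\in\mathbb Z_q^k$, let $g_s$ send $(i,a)$ to $(i,a+s_1+\dots+s_i)$ for both players. Then $g_sG_\theta=G_{\theta-2\pi s/q}$. Put $\zeta=\varepsilon/\omega\le1$. Choose $\theta$, $s$ and $\xi\in[-\zeta,\zeta]^k$ independently and uniformly, and let
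$$\theta'=\theta-2\pi s/q+\xi,\qquad \Sigma=s_1+\dots+s_k.$$
Give agent 1 the view $(\mathrm{id},G_\theta)$ and agent 2 the view $(g_s,G_{\theta'})$. Both are $\varepsilon$-views of $G_\theta$. Payoffs are at most $7\omega$ unless the outputs are $(k,a)$ and $(k,a')$ with $a'=a+\Sigma$.

Fix the seed and all coins. The transcript partitions the pairs $(\theta,\theta')$ into at most $2^b$ measurable rectangles. On each rectangle, $a$ is a function of $\theta$ and $a'$ is a function of $\theta'$. We take them to be $0$ when the output is not of the form $(k,\cdot)$. With $\chi(v)=\exp(2\pi\mathrm i v/q)$,
$$\Pr[a'=a+\Sigma]=\frac1q\sum_{r=0}^{q-1}\mathbb E\,\chi\big(r(a+\Sigma-a')\big).$$

For $r\ne0$, each rectangle contributes a term $\mathbb E_\theta[F(\theta)\,(TF')(\theta)]$ to the expectation, where $|F|,|F'|\le1$ and
$$(TF')(\theta)=\mathbb E_{s,\xi}\big[\chi(r\Sigma)\,F'(\theta')\big].$$
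The operator $T$ multiplies the character of frequency $\ell\in\mathbb Z^k$ by
$$\prod_{i=1}^k\mathbf 1[\ell_i\equiv r \bmod q]\ \frac{\sin(\ell_i\zeta)}{\ell_i\zeta}.$$
In a nonzero product, every $\ell_i$ is nonzero. Now $|\sin v/v|$ is at most $\exp(-v^2/6)$ for $|v|\le\pi$, and at most $1/\pi$ otherwise. Hence $T$ has norm at most $\exp(-k\zeta^2/6)$ on $L^2$. Moreover,
$$\frac{k\zeta^2}6\ge\frac{m\varepsilon^2}{48q^3\delta^2}\ge(b+1)\ln\frac3\eta .$$
Therefore $\Pr[a'=a+\Sigma]\le1/q+2^b\exp(-k\zeta^2/6)\le2\eta/3$.

Average over the seed and the coins, and then fix $(\theta,s,\xi)$ for which the bound holds. Both expected payoffs are at most $2\eta/3+7\omega\le\eta$. ∎

## D Proof of Theorem 3

Put $k=m-2$ and $\omega=3\delta$. The actions are $+$, $-$ and the markers $1,\dots,k$. For $x\in[-2,2]^k$, define a symmetric game $G_x$ by
$$M[+,+]=M[-,-]=1,\qquad M[\pm,j]=\omega(2\pm x_j),\qquad M[j,j']=\omega\ \text{ for }j'\le j,$$
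with all other entries $0$.

Suppose $\|x\|=1$. In a $\delta$-view, the actions $\pm$ are those with some payoff above $1/2$. The opponent's marker $j$ is the marker that pays the opponent more than $\omega/2$ in exactly $j$ cells. An agent's payoffs against a marker with $|x_j|=1$ then distinguish $+$ from $-$. Thus $K_\delta(G_x)=1$.

Let $\xi$ be uniform on $[-\zeta,\zeta]^k$, where $\zeta=\min(1,\varepsilon/\omega)$. For each seed value $r$, let $\phi_r(x)$ be the probability of output $+$ minus the probability of output $-$ on input $(G_{x+\xi},1)$. This is continuous in $x$, being a convolution. There are at most $k-1$ seed values. By the Borsuk–Ulam theorem, some $x$ with $\|x\|=1$ satisfies $\phi_r(x)=\phi_r(-x)$ for all $r$.

The renaming $g$ that exchanges $+$ and $-$ carries $G_x$ to $G_{-x}$. Give agent 1 the view $(\mathrm{id},G_{x+\xi})$ or $(g,G_{-x+\xi})$, with equal probabilities. Give agent 2 the view $(\mathrm{id},G_x)$.

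Given the seed, agent 1 really plays $+$ and $-$ equally often, independently of agent 2. So they earn $1$ with probability at most $1/2$, and otherwise earn at most $3\omega$. The resulting bound $\frac12+9\delta$ also holds for some fixed view of agent 1. ∎

## E Entropy Maximization with an Exponential Penalty

We begin with a standard inequality. Let $\mathcal C$ be a compact convex set of pairs $(\nu,z)$, where $\nu$ is a distribution on a finite set and $z$ lies in a Euclidean space. Let $\varphi$ be continuous and concave. Then $F(\nu,z)=\mathrm{Ent}(\nu)+\varphi(\nu)-|z|^2$ is strictly concave, and its unique maximizer $(\nu^*,z^*)$ satisfies
$$F(\nu,z)\le F(\nu^*,z^*)-\mathrm{KL}(\nu\,\|\,\nu^*)-|z-z^*|^2\qquad\text{on }\mathcal C.\tag{1}$$

Indeed, the one-sided derivative of $F$ at the maximizer, towards $(\nu,z)$, is nonpositive. This forces $\operatorname{supp}\nu\subseteq\operatorname{supp}\nu^*$, since otherwise the derivative would be $+\infty$. Along the segment, the increments of $\mathrm{Ent}$ and $-|z|^2$ fall short of their initial derivatives by exactly the two subtracted terms. The increment of $\varphi$ is at most its initial derivative.

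Now fix a finite set $X$ and a number $\lambda>0$, and put $B_X=1+\ln|X|$. For $V\in[0,1]^E$, let $\Phi(V)\in\mathbb R^{2d}$ have the coordinates $\exp(\lambda V_e)$ and $\exp(-\lambda V_e)$, for $e\in E$. Each table $U$ defines a Euclidean norm by
$$|z|_U^2=\frac1{2d}\sum_{i=1}^{2d}\Big(\frac{z_i}{\Phi(U)_i}\Big)^2 .$$

Let $\mathcal R\subseteq X\times[0,1]^E$ be nonempty and closed. We maximize
$$F_U(\nu,z)=\mathrm{Ent}(\nu)-|z|_U^2$$
over the convex hull of the points $(\mathbf 1_x,\Phi(V))$ with $(x,V)\in\mathcal R$. This hull is compact and does not depend on $U$. Write $f(\mathcal R,U)$ for the maximum and $\nu(\mathcal R,U)$ for the maximizing distribution. We say that $\mathcal R$ *covers* $U$ if $(x,U)\in\mathcal R$ for some $x$.

**Lemma 2.** *Suppose $\mathcal R$ covers $U$, and put $L=6\lambda\sqrt{B_X}$.*

*(a) Let $\tau>0$ and $x\sim\nu(\mathcal R,U)$. With probability at least $1-2d\sqrt{B_X}\exp(-\lambda\tau)$, there is a $V$ with $(x,V)\in\mathcal R$ and $\|V-U\|<\tau$.*

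*(b) For every $U'$, we have $\mathrm{TV}(\nu(\mathcal R,U),\nu(\mathcal R,U'))\le L\|U-U'\|$.*

*(c) Let $\mathcal R'\subseteq\mathcal R$ be closed and cover both $U$ and $U'$. Put $D(\cdot)=f(\mathcal R,\cdot)-f(\mathcal R',\cdot)$. Then*
$$\mathrm{KL}\big(\nu(\mathcal R',U)\,\|\,\nu(\mathcal R,U)\big)\le D(U)\le B_X,\qquad \sqrt{D(U')}\le\sqrt{D(U)}+L\|U-U'\|.$$

*Proof.* Let $(\nu^*,z^*)$ be the maximizer for $\mathcal R$ at $U$. Some point $(\mathbf 1_x,\Phi(U))$ is feasible, and it has value $-1$. Therefore
$$-1\le f(\mathcal R,U)\le\ln|X|,\qquad |z^*|_U^2\le B_X.\tag{2}$$

For (a), write $(\nu^*,z^*)$ as the mean of $(\mathbf 1_x,\Phi(V))$ for a random pair $(x,V)\in\mathcal R$. By Cauchy–Schwarz,
$$\mathbb E\exp(\lambda\|V-U\|)\le\sum_i \frac{z_i^*}{\Phi(U)_i}\le2d\sqrt{B_X}.$$
Markov's inequality gives (a).

The first assertion of (c) follows from (1) and (2), since (2) holds for every relation at every table it covers.

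Put $\kappa=3\lambda\|U-U'\|$. If $\kappa>1/2$, then $L\|U-U'\|>\sqrt{B_X}\ge1$, and the remaining assertions are trivial. So assume $\kappa\le1/2$.

Let $w(z)=|z|_U^2-|z|_{U'}^2$, so that $F_{U'}=F_U+w$. Corresponding coefficients of the two quadratic forms have a ratio within $\exp(2\kappa/3)-1\le\kappa$ of $1$. By Cauchy–Schwarz,
$$|w(z)-w(z^*)|\le\kappa\,|z-z^*|_U\,|z+z^*|_U.\tag{3}$$
With $r=|z-z^*|_U$, the right side is at most $\kappa r(2\sqrt{B_X}+r)\le r^2+2\kappa^2B_X$. Together with (1), this gives, for every feasible $(\nu,z)$,
$$F_{U'}(\nu,z)\le f(\mathcal R,U)+w(z^*)+2\kappa^2B_X-\mathrm{KL}(\nu\,\|\,\nu^*).\tag{4}$$

For (b), note that $f(\mathcal R,U')\ge F_{U'}(\nu^*,z^*)=f(\mathcal R,U)+w(z^*)$. Applying (4) to the maximizer at $U'$ gives $\mathrm{KL}(\nu(\mathcal R,U')\,\|\,\nu^*)\le2\kappa^2B_X$. Pinsker's inequality gives (b).

For the rest of (c), let $(\nu_1,z_1)$ be the maximizer for $\mathcal R'$ at $U$. By (1), $|z_1-z^*|_U\le\sqrt{D(U)}$. By (2), $|z_1+z^*|_U\le2\sqrt{B_X}$. Also $f(\mathcal R',U')\ge f(\mathcal R',U)+w(z_1)$. Combining this with (3) and (4),
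$$D(U')\le D(U)+2\kappa\sqrt{D(U)B_X}+2\kappa^2B_X\le\Big(\sqrt{D(U)}+2\kappa\sqrt{B_X}\Big)^2.$$
Finally, $2\kappa\sqrt{B_X}=L\|U-U'\|$. ∎

**Lemma 3.** *Let $\mathcal S\subseteq X\times[0,1]^E$, not necessarily closed, cover every table. Let $\tau>0$ and $0<\beta<1$. There are distributions $\nu_U$ on $X$ such that:*

- *with probability at least $1-\beta$, a sample $x\sim\nu_U$ has a witness $V$ with $(x,V)\in\mathcal S$ and $\|V-U\|<\tau$;*
- *the map $U\mapsto\nu_U$ is Lipschitz into total variation, with constant $6\sqrt{B_X}\ln(2d\sqrt{B_X}/\beta)/\tau$.*

*The construction commutes with permutations of $X$ and $E$ applied to both $\mathcal S$ and $U$.*

*Proof.* Apply Lemma 2 to the closure of $\mathcal S$, with $\lambda=\ln(2d\sqrt{B_X}/\beta)/\tau$. The inequality $\|V-U\|<\tau$ is strict, so a witness in the closure yields one in $\mathcal S$. The last claim follows from the uniqueness of the maximizer. ∎

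## F Proof of Theorem 5

We use Section E twice: Lemma 2 to decode a set of clues, and Lemma 3 to select the clues.

**Clues and their decoding.** Put $\alpha=\delta/20$. A *clue* is a pair $(e,v)$ with $e\in E$ and $v\in\alpha\mathbb Z\cap[0,1]$. Let $Y$ be the family of all sets of clues, with $\Gamma$ acting on first coordinates. A set $y$ is *$r$-true for $V$* if $|V_e-v|\le r$ for all $(e,v)\in y$.

Take $X=\Gamma$, $\lambda=\ln(16d\sqrt B)/\alpha$ and $L=6\lambda\sqrt B$. Define the closed relations
$$\mathcal R_y=\{(g,V): y\text{ is }3\alpha\text{-true for }gV\},$$
and write $f(y,U)=f(\mathcal R_y,U)$. Adding clues shrinks $\mathcal R_y$. If $y$ is $3\alpha$-true for $U$, then $\mathcal R_y$ covers $U$.

Let $R(y,U)$ be the entrywise lower median of the random table $gU$, where $g\sim\nu(\mathcal R_y,U)$. If $\mathcal R_y$ is empty, let $R(y,U)=0$.

For $h\in\Gamma$, the map $(g,V)\mapsto(gh^{-1},hV)$ preserves $\mathcal R_y$ and carries the maximization problem at $U$ to the one at $hU$. Since $(gh^{-1})(hU)=gU$, we get $R(y,hU)=R(y,U)$ and $f(y,hU)=f(y,U)$. The map $(g,V)\mapsto(hg,V)$ similarly gives $f(hy,U)=f(y,U)$.

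**Good sets of clues.** Put $\tau_j=2^{-j}\alpha/4$, and let $J$ be the least index with $L\tau_J\le1/4$. Since $L\tau_0>1/4$, we have $L\tau_J>1/8$. For $0\le j\le J$, define
$$r_j=\alpha+4\tau_j,\qquad s_j=3\alpha-4\tau_j,\qquad \rho_j=\frac{j+1}{4(J+1)},\qquad t_j=\Big(\frac{4L\tau_j}{\rho_0}\Big)^2.$$
Then $r_j\le2\alpha\le s_j\le3\alpha$ and $t_j\ge1$. For $j\ge1$, we have $r_{j-1}-r_j=s_j-s_{j-1}=4\tau_j$ and $\rho_j-\rho_{j-1}=\rho_0$.

Call $y$ *$j$-good for $V$* if

1. $y$ is $s_j$-true for $V$, and
2. $f(y,V)-f(y\cup x,V)\le\rho_j^2|x|$ for every set of clues $x$ that is $r_j$-true for $V$.

The second condition says that further true clues would teach the decoder little. Goodness is preserved when the same $h\in\Gamma$ is applied to $y$ and $V$.

**Claim 1 (good sets decode).** *If $y$ is $J$-good for $V$ and $\|V-U\|\le\tau_J$, then $\|R(y,U)-U\|\le\delta/4$.*

Fix $e\in E$, and take $x=\{(e,v)\}$ with $|v-U_e|\le\alpha$. Then $x$ is $r_J$-true for $V$, and $y\cup x$ is $3\alpha$-true for both $U$ and $V$. By Lemma 2(c),
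$$\sqrt{f(y,U)-f(y\cup x,U)}\le\rho_J+L\tau_J\le\tfrac12.$$
By the same lemma and Pinsker's inequality, $\nu(\mathcal R_{y\cup x},U)$ and $\nu(\mathcal R_y,U)$ are within $1/\sqrt8$ in total variation.

Let $g\sim\nu(\mathcal R_{y\cup x},U)$. By Lemma 2(a), with probability at least $7/8$ there is a table $V'$ with $\|V'-U\|<\alpha$ and $|(gV')_e-v|\le3\alpha$. In that case $|(gU)_e-U_e|\le5\alpha$.

Under $\nu(\mathcal R_y,U)$, this last inequality therefore has probability at least $7/8-1/\sqrt8>1/2$. So the median of $(gU)_e$ is within $5\alpha=\delta/4$ of $U_e$. This holds for every $e$, which proves the claim.

**Claim 2 (repairs are short).** *Let $V'$ be a table. Suppose either that $j=0$ and $y=\emptyset$, or that $j\ge1$ and $y$ is $(j-1)$-good for some $V$ with $\|V-V'\|\le4\tau_j$. Then $y\cup x$ is $j$-good for $V'$ for some $x$ with $|x|\le t_j$.*

In both cases $y$ is $s_j$-true for $V'$. Write $D_x(\cdot)=f(y,\cdot)-f(y\cup x,\cdot)$. Among the sets $x$ that are $r_j$-true for $V'$, choose one maximizing
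$$D_x(V')-\rho_j^2|x|.$$
Then $y\cup x$ satisfies condition 1. Comparing $x$ with $x\cup x'$, for any $x'$ that is $r_j$-true for $V'$, gives condition 2. Comparing $x$ with the empty set gives $\rho_j\sqrt{|x|}\le\sqrt{D_x(V')}$.

If $j=0$, then $\sqrt{D_x(V')}\le\sqrt B\le L\alpha=4L\tau_0$, so $|x|\le t_0$.

If $j\ge1$, then $x$ is $r_{j-1}$-true for $V$, and $y\cup x$ is $3\alpha$-true for both $V$ and $V'$. Lemma 2(c) and the goodness of $y$ give
$$\rho_j\sqrt{|x|}\le\sqrt{D_x(V)}+4L\tau_j\le\rho_{j-1}\sqrt{|x|}+4L\tau_j.$$
Thus $\rho_0\sqrt{|x|}\le4L\tau_j$, which proves the claim.

**The sketch.** Let $X_j$ be the family of sets of at most $t_j$ clues. For $y\in Y$, define $\mathcal S_{j,y}\subseteq X_j\times[0,1]^E$ as follows. The pair $(x,V)$ belongs to it if $y\cup x$ is $j$-good for $V$, or if no member of $X_j$ has this property. This relation covers every table.

Start with $y_{-1}=\emptyset$. For $j=0,\dots,J$, draw $x$ from the distribution that Lemma 3 assigns to $U$, using the relation $\mathcal S_{j,y_{j-1}}$, radius $\tau_j$ and $\beta=\gamma/(J+1)$. Set $y_j=y_{j-1}\cup x$. Let $Q_U$ be the distribution of $y_J$.

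We have $\mathcal S_{j,hy}=h\mathcal S_{j,y}$ for $h\in\Gamma$. Hence $Q_{hU}=hQ_U$, which completes the proof of (a).

For (c), with probability at least $1-\gamma$ every stage $j$ has a witness $V_j$ with $\|V_j-U\|<\tau_j$. Consecutive witnesses then satisfy $\|V_j-V_{j-1}\|\le3\tau_j$. We show by induction that $y_j$ is $j$-good for $V_j$. By Claim 2, some member of $X_j$ makes $y_{j-1}$ into a $j$-good set for $V_j$. By the definition of the relation, the member actually drawn does so too. Claim 1 now gives (c).

For (b), note that $L=O(\sqrt B\Lambda/\delta)$ and $J=O(\Lambda)$. There are $O(d/\delta)$ clues, so $B_{X_j}=O(t_j\Lambda)$. Also $t_j\le t_0=O(B\Lambda^4)$, so the logarithm in Lemma 3 is $O(\Lambda)$. For every value of $y_{j-1}$, the Lipschitz constant of stage $j$ is therefore
$$O\Big(\frac{\sqrt{t_j\Lambda}\ \Lambda}{\tau_j}\Big)=O\big((J+1)L\Lambda^{3/2}\big).$$
Couple the runs for $U$ and $U'$ stage by stage, and sum over the $J+1$ stages. The resulting Lipschitz constant is $O(\sqrt B\,\Lambda^{9/2}/\delta)$. ∎

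## G Proof of Lemma 1

Put $\psi(s)=\max(0,2s/\delta-1)$, and define
$$S_G(p)=\min_{\mathbf h\in\Gamma^n}\Big[W\big(u(p,\mathbf h;G)\big)+\psi\big(\max_i\|h_iG-G\|\big)\Big].$$
This is continuous and concave in $p$. It satisfies
$$|S_G(p)-S_{G'}(p)|\le5\|G-G'\|/\delta.\tag{5}$$
The substitution $h'_{g(i)}=gh_ig^{-1}$ and the symmetry of $W$ show that $S_{gG}(gp)=S_G(p)$.

We claim that $\max_pS_G(p)\ge K_\delta(G)-\gamma$. Given a program $P$, generate a plan as follows. Draw one seed. For each index $l$ and role $j$, let $a_j^l$ be the output of $P$ on $(G,j)$ with that seed and fresh private coins. Let $p$ be the distribution of this plan.

If some $\|h_iG-G\|$ exceeds $\delta$, the expression in brackets exceeds $1$. Otherwise each $(h_i,G)$ is a $\delta$-view of $G$. With probability at least $1-n^2/k\ge1-\gamma$, the agents choose distinct indices $l$. Conditional on this event, their joint play has the same distribution as under $P$ with those views. Hence $S_G(p)\ge\mathrm{val}_\delta(P,G)-\gamma$, and the claim follows.

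Put $\beta=\gamma/(kn\ln m)$, and let $p_G$ be the unique maximizer of $\mathrm{Ent}(p)+S_G(p)/\beta$. Uniqueness gives $p_{gG}=gp_G$. Entropy lies between $0$ and $kn\ln m$, so $S_G(p_G)\ge K_\delta(G)-2\gamma$. Since $\psi$ vanishes on $[0,\delta/2]$, this proves (a).

By (1), (5) and the optimality of $p_{G'}$,
$$\mathrm{KL}(p_{G'}\,\|\,p_G)\le\frac{10\|G-G'\|}{\beta\delta}.$$
We have $\beta\ge\gamma^2/(2n^3\ln m)$, so under the hypothesis of (b) the right side is at most $2\gamma^2$. Pinsker's inequality gives (b). ∎

## H Proof of Theorem 4

Run Algorithm 1 with $\gamma=\eta/(10n)$. In Theorem 5 we then have $\Lambda=O(n\ln(m/(\delta\eta)))$. For a sufficiently small absolute constant $c$, Theorem 5(b) and Lemma 1(b) give
$$\mathrm{TV}(Q_U,Q_{U'})\le\gamma,\quad \mathrm{TV}(p_U,p_{U'})\le\gamma\qquad\text{whenever }\|U-U'\|\le\varepsilon.\tag{6}$$
Fix a game $G$ and $\varepsilon$-views $(g_i,H_i)$.

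**Removing the names.** Put $G_i=g_i^{-1}H_i$, so that $\|G_i-G\|\le\varepsilon$ and $M_{H_i}=M_{G_i}$. If agent $i$ draws $\pi$ in step 2, then in the real game it follows its plan through $\sigma=\pi g_i$. This $\sigma$ is drawn with probability proportional to $Q_{\sigma G_i}(y)$. The agent therefore behaves exactly as it would with the view $(\mathrm{id},G_i)$.

**Removing the errors.** Compare the actual run with an *ideal run*, which uses the same seed but gives every agent the view $(\mathrm{id},G)$. By (6), $\mathrm{TV}(M_{G_i},M_G)\le2\gamma$. So agent $i$ draws the same pair $(y,t)$ in both runs, except with probability $4\gamma$.

The joint distributions $Q_{\sigma G}(y)/|\Gamma|$ and $Q_{\sigma G_i}(y)/|\Gamma|$ of $(\sigma,y)$ are within $\gamma$ in total variation, and so are their marginals on $y$. By the triangle inequality, the conditional distributions of $\sigma$ are within $2\gamma$ on average over the ideal $y$. Here conditional distributions on null events may be defined arbitrarily.

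Given the seed, couple step 2 optimally for each agent, independently across agents, and use the same indices in step 3. The two runs then produce the same profile, except with probability $6n\gamma$.

**The ideal run.** Its distribution can be generated in three steps.

1. Choose $\sigma_0\in\Gamma$ uniformly.
2. Draw $y\sim Q_{\sigma_0G}$ and $t\sim p_{\sigma_0G}$ independently.
3. Draw $\sigma_1,\dots,\sigma_n$ independently from the conditional distribution of $\sigma_0$ given $y$. Agent $i$ follows $t$ through $\sigma_i$.

All the pairs $(\sigma_i,y)$, for $0\le i\le n$, have the same distribution. By Theorem 5(a) and (c), with probability at least $1-(n+1)\gamma$ all the tables $\sigma_iG$ lie within $\delta/4$ of the single table $R(y,G)$. On this event, $h_i=\sigma_0^{-1}\sigma_i$ satisfies $\|h_iG-G\|\le\delta/2$ for every $i$.

Condition on any values of $(y,\sigma_0,\dots,\sigma_n)$ in this event. The plan $\sigma_0^{-1}t$ still has distribution $p_G$, because $t$ was not used in drawing $\sigma_1,\dots,\sigma_n$. Following $t$ through $\sigma_i$ is the same as following $\sigma_0^{-1}t$ through $h_i$. By Lemma 1(a), the conditional payoff vector has welfare at least $K_\delta(G)-2\gamma$. By concavity, so does its average over the event.

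Finally, $W$ is 1-Lipschitz and payoffs lie in $[0,1]$. The welfare of the actual run is therefore at least
$$K_\delta(G)-2\gamma-(n+1)\gamma-6n\gamma\ \ge\ K_\delta(G)-\eta.\qquad ∎$$

## I Proof of Corollary 1

Let each agent round its table down to multiples of $\varepsilon/2$ and then run the given program. Rounding turns an $\varepsilon/2$-view into an $\varepsilon$-view. There are at most $(|\Gamma|(3/\varepsilon)^d)^n$ tuples of rounded views $(g_i,H_i)$.

For each tuple, evaluate the resulting play in the table $g_1^{-1}H_1$, which is within $\varepsilon$ of the true game. Sample a list of seeds of the stated length. By Hoeffding's inequality and a union bound, some such list reproduces all $n$ expected payoffs within $\eta/2$, for all tuples at once.

Using a uniform member of this list as the seed changes the true expected payoffs by at most $\eta/2+2\varepsilon\le\eta$. For the last assertion, start from Theorem 4 with $\eta/2$ in place of $\eta$, and decrease $c$. ∎
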